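\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\qmax}{q_{\max}}

\begin{document}

\title{Backwards Analysis of ProbMinHash -- \\ One Short Proof for All Four Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
ProbMinHash is a family of four one-pass algorithms, due to Ertl, that map $n$ weighted elements to $m$ signature components whose collision probability is the probability Jaccard similarity. They use $\bigO(m)$ memory and, for randomly ordered input, expected time $\bigO(n+m\log m\log n)$, which is at most $\bigO(n+m\log^2 m)$. This paper gives a short and self-contained proof. A single runtime argument covers all four algorithms, and it uses neither the weights nor the exponential distribution. The work for the $j$-th element is charged to a small set of points that does not depend on the order of the first $j$ elements, so the last of them pays a $1/j$ share on average. The same symmetry pays for maintaining the stop limit. As a by-product, the two interleaved variants of ProbMinHash are shown to meet the time bound for every input order.
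\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{L}{arge} collections of sets are usually compared through short signatures. Minwise hashing \cite{Broder} assigns hash values $h_1(d),\ldots,h_m(d)$ to every element $d$ and represents a set $S$ by the components
\begin{equation}\label{equ:signature}
z_k(S):=\argmin_{d\in S}h_k(d),\qquad k=1,\ldots,m.
\end{equation}
The fraction of components in which two signatures agree estimates the similarity of the two sets. For $n$ elements, evaluating \eqref{equ:signature} directly takes $nm$ steps. The ProbMinHash algorithms \cite{ProbMinHash} avoid most of these steps. Our aim is to prove their correctness and speed with as few tools as possible.

\subsection{Incorporating Weights}\label{sec:weights}
A weighted set is given by a nonnegative weight function $w$ with finite nonempty support. P-MinHash, introduced by Moulton and Jiang \cite{Moulton}, applies \eqref{equ:signature} to the support with
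\begin{equation}\label{equ:hash}
h_k(d)=E_k(d)/w(d).
\end{equation}
Here the $E_k(d)\sim\Exp(1)$ are independent and shared by all sets, and $\Exp(r)$ is the exponential distribution with rate $r$. The $k$-th components of two weighted sets $A$ and $B$ then agree with probability
\begin{equation*}
J_P:=\sum_{d}\frac{1}{\sum_{d'}c_{dd'}},\quad
c_{dd'}:=\max\!\left(\frac{w_A(d')}{w_A(d)},\frac{w_B(d')}{w_B(d)}\right),
\end{equation*}
where $d$ ranges over the intersection of the supports and $d'$ over their union. This is the probability Jaccard similarity.

We recall their proof. Up to ties, $z_k(A)=z_k(B)=d$ holds exactly if $E_k(d')>c_{dd'}E_k(d)$ for all $d'\neq d$. Since $c_{dd}=1$, this event has probability
\begin{equation}\label{equ:collision}
\int_0^\infty e^{-t}\prod_{d'\neq d}e^{-c_{dd'}t}\,dt=\frac{1}{\sum_{d'}c_{dd'}},
\end{equation}
and summing over $d$ gives $J_P$. Only one index $k$ is involved, so the calculation remains valid if the values $E_1(d),\ldots,E_m(d)$ of the same element depend on each other.

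\subsection{Related Work}
Ertl \cite{ProbMinHash} generates the hash values of an element as an increasing sequence of labeled points and stops when no further point can affect the signature. His analysis is the closest to ours. For ProbMinHash1, he merges the points of the first $j$ elements, applies the coupon collector's problem, divides the points among the elements in proportion to their weights, and averages the weight ratios. The proportional division rests on the points being Poisson processes, which is the case only for ProbMinHash1. The other three algorithms are treated by comparison or by analogy. A separate argument bounds the expected cost of a stop limit update, and the inequality leading to $\bigO(n+m\log^2m)$ is reported without its proof. Coupon collector arguments were used earlier for unweighted sets in Fast Similarity Sketching \cite{FSS} and SuperMinHash \cite{SuperMinHash}.

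FastGM \cite{Qi,Zhang} computes P-MinHash signatures in time $\bigO(n+m\log m)$, and DartMinHash \cite{Christiani} has a very short restart analysis for the weighted Jaccard similarity. Both use the total weight and return to elements already seen, so these arguments do not give a one-pass algorithm with $\bigO(m)$ memory. Stream-FastGM \cite{Zhang} and FastExpSketch \cite{Lemiesz} do work in one pass, and Lemiesz \cite{Lemiesz} bounds the expected number of comparisons of the latter. Both generate their points like ProbMinHash2 and do not cover the correlated variants.

We keep Ertl's idea of collecting coupons along the merged sequence and combine it with backwards analysis, a standard technique for randomized incremental algorithms \cite{Seidel}. Its simplest instance, that the $j$-th item in a random order is a new minimum with probability $1/j$, has long been used for minwise sketches \cite{Cohen}.

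\subsection{Our Contributions}
We work in the model of \cite{ProbMinHash}. Every element occurs once in the input and seeds its own ideal random generator. The input order is independent of these generators. Arithmetic on real numbers and drawing a random value take constant time. We assume $m\geq2$, since for $m=1$ the first two algorithms reduce to P-MinHash and the other two are undefined. We write $H_n:=1+\frac12+\ldots+\frac1n$. The main result of \cite{ProbMinHash}, which is developed there in running text, is the following.

\begin{theorem}[Ertl]\label{thm:main}
ProbMinHash1, 2, 3, and 4 read the input once, use $\bigO(m)$ words of memory, and have these properties.
\begin{enumerate}
\item[(a)] $\Pr(z_k(A)=z_k(B))=J_P$ for every $k$. For ProbMinHash1 and 2, the signatures of any collection of weighted sets have the same joint distribution as for P-MinHash. In particular, their components are independent.
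\item[(b)] For arbitrary weights and a uniformly random input order, the expected time is $\bigO(n+mH_mH_n)$, which is at most $\bigO(n+m\log^2m)$.
\item[(c)] For every input order, the expected time is $\bigO(nm\log m)$. ProbMinHash2 and 4 never generate more than $nm$ points and take expected time $\bigO(nm)$.
\end{enumerate}
\end{theorem}

The random order in (b) makes precise the assumption in \cite{ProbMinHash} that the order is unrelated to the weights. It includes independent and identically distributed weights, because shuffling does not change their joint distribution.

Our contribution is the proof, above all that of (b) in Section~\ref{sec:runtime}. We fix the points and let only the labels and the order be random. Three parts of the original argument then become unnecessary: the calculation with point densities and weight ratios, the transfer from one algorithm to the other three, and the analysis of the expected cost of a stop limit update. One coupon collector sum and one symmetry remain. Part (a) is proved in Section~\ref{sec:sequence} and part (c) in Section~\ref{sec:limit}. Section~\ref{sec:interleaved}, which is not needed for the theorem, treats the interleaved variants.

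\section{Methodology}
In all four algorithms, an element $d$ has random points $x_1(d)<x_2(d)<\ldots$ with labels $l_1(d),l_2(d),\ldots$ that are independent of the points. The labels are drawn uniformly from the element's own \emph{pool}, which is initially $\{1,\ldots,m\}$. ProbMinHash1 and 3 draw with replacement, and their points tend to infinity. ProbMinHash2 and 4 draw without replacement and have $m$ points per element. The hash value $h_k(d)$ is the first point of $d$ with label $k$. Almost surely all points are distinct, and we assume this throughout.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{The ProbMinHash scheme \cite{ProbMinHash}.}\label{alg:main}
$(q_1,\ldots,q_m,\qmax)\gets(\infty,\ldots,\infty,\infty)$\;
\For{$d\gets d_1,\ldots,d_n$}{
  $i\gets1$\;
  \While{$x_i(d)$ exists and $x_i(d)<\qmax$}{
    $k\gets l_i(d)$\;
    \If{$x_i(d)<q_k$}{
      $(q_k,z_k)\gets(x_i(d),d)$\;
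      update $\qmax=\max(q_1,\ldots,q_m)$\;
    }
    $i\gets i+1$\;
  }
}
\Return{$(z_1,\ldots,z_m)$}
\end{algorithm}

Algorithm~\ref{alg:main} generates points and labels on demand. We call a point \emph{accepted} if it enters the while-loop, and a change of a register $q_k$ a \emph{write}. A point that is not accepted is at least as large as the stop limit $\qmax$, so it could not have caused a write. Hence, after each element, $q_k$ and $z_k$ are the minimum and the minimizer of $h_k$ over the elements seen so far, and the output is \eqref{equ:signature}. The additional exits in the pseudocode of \cite{ProbMinHash} only avoid generating a point that would not be accepted.

The stop limit is kept at the root of a complete binary tree whose leaves are the registers and whose inner nodes hold the maximum of their children. A write therefore costs $\bigO(\log m)$. Drawing a label without replacement costs one Fisher--Yates swap. The pool is restored for the next element by undoing the swaps, or with time stamps as in \cite{ProbMinHash}. Thus the memory is $\bigO(m)$ and the time is
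\begin{equation}\label{equ:cost}
\bigO(n+m+\#\text{accepted points}+\#\text{writes}\cdot\log m).
\end{equation}

\subsection{Sequence Generation}\label{sec:sequence}
The points of $d$ are $x_i(d)=y_i/w(d)$, where the sequence $(y_i)$ is drawn from the generator of $d$ and does not depend on the weight. So \eqref{equ:hash} holds with $E_k=E_k(d)$ the first $y_i$ that has label $k$. There are two ways to choose $(y_i)$. They are those of \cite{ProbMinHash} up to a common factor on all points, namely $m$ for the first and $1/\ln\frac{m}{m-1}$ for the second. Such a factor affects no comparison.

\emph{ProbMinHash1 and 2} start from $y_0=0$ and use independent gaps $y_i-y_{i-1}\sim\Exp(r_i)$. Here $r_i$ is the size of the pool at the $i$-th draw, which is $m$ or $m-i+1$, respectively. We use the classical picture of competing clocks (compare \cite{BagMinHash,Qi}). Start $m$ independent clocks, each ringing after an $\Exp(1)$ time. A clock that rings is restarted for ProbMinHash1 and removed for ProbMinHash2. When $r$ clocks are running, the next ring comes after an $\Exp(r)$ time and, independently of that time, from a uniformly chosen clock. By memorylessness, the others then behave like new clocks. The successive ringing times and clock numbers are therefore distributed exactly as the $y_i$ and their labels. Since $E_k$ is the first ring of clock $k$, the values $E_1,\ldots,E_m$ are independent $\Exp(1)$ variables, as for P-MinHash.

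\emph{ProbMinHash3 and 4} use the probability $s_i$ that a given label is absent from the first $i$ draws, which is $(1-1/m)^i$ or $1-i/m$, respectively. They set $y_i=-\ln u_i$ with independent $u_i$ uniform on $(s_i,s_{i-1}]$. This is Ertl's truncated exponential construction after a change of variable. The intervals partition $(0,1]$, and label $k$ first appears at position $i$ with probability $s_{i-1}-s_i$, the length of the $i$-th interval. Hence $e^{-E_k}$ is uniform on $(0,1]$, that is, $E_k\sim\Exp(1)$.

Different elements are independent, so \eqref{equ:collision} applies in all four cases. This proves part (a).

\subsection{Runtime}\label{sec:runtime}
Fix all points. Their distribution and the weights play no role in what follows.

Let $P$ consist of an initial segment of each element's sequence, possibly empty and possibly the whole sequence. Read the labels of $P$ in increasing order of the points, and stop when all $m$ labels have appeared or $P$ is exhausted. The points read form the set
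\begin{equation*}
K(P):=\{x\in P:\text{some label is absent from $P$ below $x$}\}.
\end{equation*}
Suppose that $t$ labels are still missing. The next label is uniform on a pool of size at most $m$. This pool contains all $t$ missing labels, because a label removed from it belongs to a smaller point of the same element and has been read already. So the next label is new with conditional probability at least $t/m$, and on average at most $m/t$ points are read while exactly $t$ labels are missing. Therefore
\begin{equation}\label{equ:coupon}
\E|K(P)|\leq\sum_{t=1}^m\frac mt=mH_m.
\end{equation}

Now let $P_j$ be the set of all points of the first $j$ elements $d_1,\ldots,d_j$. When a point $x$ of $d_j$ is accepted, some register $q_k$ exceeds $x$. At that moment the registers account for all points of the earlier elements and all smaller points of $d_j$. So label $k$ is absent from $P_j$ below $x$, which shows that
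\begin{equation}\label{equ:charge}
\text{every accepted point of $d_j$ lies in $K(P_j)$.}
\end{equation}
Moreover, since its points increase, $d_j$ writes register $k$ at most once, and only if it minimizes $h_k$ among the first $j$ elements.

Condition on all labels and on the \emph{unordered} set $\{d_1,\ldots,d_j\}$. This determines $K(P_j)$ and the $m$ minimizers, whereas in a random order $d_j$ is still equally likely to be any of the $j$ elements. Thus each point of $K(P_j)$ belongs to $d_j$ with probability $1/j$, and each minimizer equals $d_j$ with probability $1/j$. Using \eqref{equ:coupon} and summing over $j$ gives
\begin{equation}\label{equ:counts}
\begin{aligned}
\E(\#\text{accepted points})&\leq\sum_{j=1}^n\frac{mH_m}{j}=mH_mH_n,\\
\E(\#\text{writes})&\leq\sum_{j=1}^n\frac mj=mH_n.
\end{aligned}
\end{equation}
By \eqref{equ:cost}, the expected time is $\bigO(n+mH_mH_n)$. Finally, the terms $mH_m/j$ with $j>m^2$ are less than $1$, so
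\begin{equation*}
mH_mH_n\leq n+mH_mH_{m^2}=\bigO(n+m\log^2m).
\end{equation*}
This proves part (b) for all four algorithms.

\subsection{Stop Limit Update}\label{sec:limit}
In any fixed order, \eqref{equ:coupon} and \eqref{equ:charge} bound the expected number of accepted points of an element by $mH_m$, and an element causes at most $m$ writes. This gives $\bigO(nm\log m)$. ProbMinHash2 and 4 have only $m$ points per element, so for their $\bigO(nm)$ bound it remains to account for the tree.

An update climbs from a leaf and stops at the first node that does not change. A node changes only if the label just drawn is its unique largest leaf. Consider a node of height $h$ with $s\leq2^h$ leaves. If one of its leaves is drawn while $t$ of them are in the pool, the draw is uniform among these $t$, so the node changes with probability at most $1/t$. Without replacement, each $t$ occurs at most once per element. The node therefore changes at most $H_s\leq1+h$ times per element on average. There are $\bigO(m/2^h)$ nodes of height $h$, and $\sum_h(1+h)m/2^h=\bigO(m)$. This proves part (c) and completes the proof of Theorem~\ref{thm:main}.

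In \cite{ProbMinHash}, $\bigO(nm)$ is called a worst case bound on the strength of the point count. For unlucky labels, however, every write can reach the root, which is why (c) bounds the time in expectation. A small safeguard makes the bound hold for every outcome. Once an element has used $m$ steps, process its remaining points without the tree, and then rebuild the tree in $\bigO(m)$ time. This raises the cost of an element by at most a constant factor, so (b) is preserved.

\subsection{Interleaved Element Processing}\label{sec:interleaved}
ProbMinHash1a and 3a \cite{ProbMinHash} use the sequences of ProbMinHash1 and 3, but handle the $i$-th points of all elements in the $i$-th pass. An element is buffered for the next pass only if its current point is accepted, and it is dropped only if none of its remaining points can cause a write. The signature is therefore unchanged. The first pass is Algorithm~\ref{alg:main} applied to sequences of length one, and the buffer only shrinks afterwards. For a random order, \eqref{equ:counts} thus bounds the expected buffer size by $mH_mH_n$.

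The time bound needs no assumption on the order. Let $R_i$ consist of the first $i$ points of every element. After pass $i$, the registers account for all of $R_i$. If $x_{i+1}(d)$ is accepted, some label is therefore absent from $R_i$ below $x_{i+1}(d)$, and the first $i$ points of $d$ lie in $K(R_i)$. Hence, if at least $j$ points are accepted in pass $i+1$, then $|K(R_i)|\geq ij$. With replacement, $|K(R_i)|$ is distributed as $\min(C,ni)$, where $C$ is the ordinary coupon collector time with mean $mH_m$. The expected number of points accepted after the first pass is consequently at most
\begin{equation*}
\sum_{j=1}^n\sum_{i\geq1}\Pr(C\geq ij)=\sum_{j=1}^n\E\lfloor C/j\rfloor\leq mH_mH_n.
\end{equation*}
A similar sum appears for unweighted sets in \cite{SuperMinHash}. Each accepted point draws a fresh uniform label, which changes each of the $2m-1$ tree nodes with probability at most $1/m$. Its expected cost is therefore constant, and the total expected time is $\bigO(n+mH_mH_n)$ for every input order.

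We also recall Ertl's sharper bound for ProbMinHash3a when all weights are $1$. In pass $i$, this algorithm keeps an element only if $\qmax>-\ln s_i$, while all finite registers lie below $-\ln s_i$. Elements are thus buffered only as long as some label has not been drawn. There are at most $mH_m$ buffer insertions on average over all passes, so the expected time is $\bigO(n+m\log m)$ and the expected memory is $\bigO(m\log m)$.

\section{Outlook}
Section~\ref{sec:runtime} applies to any increasing point sequences that are finite or tend to infinity, provided the labels are drawn as above. A new way of generating points in constant time each therefore needs only a proof of its collision probability and inherits the runtime bound.

Two further statements in \cite{ProbMinHash} are left unproved there and are not addressed here. One is that the variance of ProbMinHash3 and 4 never exceeds that of P-MinHash. The other is a buffer bound independent of $n$ for ProbMinHash3a with unequal weights.

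\section{Conclusion}
The speed of ProbMinHash follows from two facts. On average, at most $mH_m$ points are needed to see every label, wherever the points lie. The last of $j$ randomly ordered elements owns a $1/j$ share of these points and of the $m$ minima. Together they give the runtime bound for all four algorithms, including the cost of maintaining the stop limit.

\end{document}
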